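# Optimal tuning widths in dense Gaussian–Poisson populations can grow with decoding time, but no faster than linearly

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of optimal coding are often tested through the direction in which they predict tuning to change. Consider a dense population of Poisson neurons, with Gaussian tuning functions of a common width, that encodes a static scalar. From computations with a Gaussian prior, Yaeli and Meir predicted that the width minimizing the mean squared error decreases with decoding time and increases with prior uncertainty and environmental noise. We prove these monotonicity laws for Gaussian priors and show that each can be reversed, by an arbitrarily large factor, for other priors. In particular, a two-point prior can make the optimal width grow linearly over any prescribed bounded range of long decoding times. Our main result is that no prior of finite variance produces faster growth, up to a universal factor that tends to one when spikes are plentiful. When spikes are scarce the width can grow by a factor of at most $1+1/\sqrt2+o(1)$, and this constant is sharp. Conversely, every continuous width curve on a compact time interval that obeys one simple monotonicity condition is optimal for some prior, up to a universal factor. Up to such factors, this identifies all that optimality in this model implies about the dependence of width on decoding time.

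**Keywords:** tuning functions, population coding, Bayesian decoding, optimal width, sparse priors.

## 1 Introduction

Sensory neurons change their tuning when the statistics of the environment change (e.g., Dean et al., 2005), and such changes are commonly explained as steps towards an optimal code. The prior distribution to which an organism is adapted is seldom known. The most useful predictions are therefore qualitative ones, such as "tuning should be narrower when more time is available", which one hopes are insensitive to the prior.

Optimal codes for general priors have mostly been studied through Fisher information (Ganguli and Simoncelli, 2014; Wang et al., 2016). For Poisson neurons this quantity is proportional to the decoding time, so its maximizer cannot depend on that time. It can also be a poor guide to the actual error (Bethge et al., 2002; Berens et al., 2011). Yaeli and Meir (2010) instead minimized the mean squared error (MSE) itself, for a dense population and a Gaussian prior. They found numerically that the optimal width decreases with decoding time and increases with prior variance and environmental noise, and they related these trends to experiments.

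Later work treated dynamic stimuli (Susemihl et al., 2013), shared input noise (Grabska-Barwińska and Pillow, 2014) and multivariate stimuli under energy constraints (Harel and Meir, 2020), again with Gaussian stimuli. For a uniform circular stimulus, Kim et al. (2020) obtained a decreasing optimal width from a heuristic calculation supported by simulations. We know of no proof of the monotonicity laws, and of no result on how much of them survives when the prior is arbitrary.

In this paper we settle both questions for the dense univariate model. Section 2.1 establishes the laws for Gaussian priors, and Section 2.2 shows that rare stimuli reverse the effects of time and noise. Section 2.3 contains the main result, a sharp limit on broadening that holds for every prior of finite variance. Section 2.4 shows that on compact time intervals, and up to a constant factor, there is no other limit. Section 2.5 returns to prior uncertainty and noise. The results are discussed in Section 3 and proved in Section 4 and the Supplementary Material.

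## 2 Results

We use the model of Yaeli and Meir (2010), with an arbitrary prior. The stimulus is a real random variable $X$ with $0<\operatorname{Var}X<\infty$. The population responds to $\tilde X=X+W$, where $W\sim\mathcal N(0,\sigma_w^2)$ is independent noise and $\sigma_w\ge0$. Given $\tilde X$, neuron $m$ fires as an independent Poisson process of rate $\lambda_{\max}\exp(-(\tilde X-m\Delta c)^2/2\alpha^2)$.

We work throughout in the dense limit, $\Delta c\to0$ with $\lambda_{\max}/\Delta c$ fixed. We write $t$ for the effective decoding time, which is the physical time multiplied by $\sqrt{2\pi}\lambda_{\max}/\Delta c$. Let $Y_n$ denote a Poisson variable of mean $n$. The population emits $Y_{\alpha t}$ spikes, independently of $\tilde X$, and given $\tilde X$ their preferred stimuli are independent $\mathcal N(\tilde X,\alpha^2)$ variables. The response is thus equivalent to one Gaussian measurement of $\tilde X$ with known precision $Y_{\alpha t}/\alpha^2$.

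The reduction in MSE obtained from a measurement of precision $s$ is
$$g(s)=\operatorname{Var}\mathbb E\big[X\mid\sqrt s\,\tilde X+Z\big],$$
where $Z\sim\mathcal N(0,1)$ is independent. The minimal MSE (MMSE) of the population is therefore
$$\mathrm{MMSE}(\alpha,t)=\operatorname{Var}X-U(\alpha,t),\qquad U(\alpha,t)=\mathbb E\,g(Y_{\alpha t}/\alpha^2).\tag{1}$$
A width is *optimal* at time $t$ if it maximizes $U(\cdot,t)$.

More generally, we call $g$ a *gain function* if it is bounded, nondecreasing and right-continuous on $[0,\infty)$, with $g(0)=0$ and $g\not\equiv0$. Every prior and noise level yields a gain function, and every gain function has an optimal width at every time (Section 4.1). That width need not be unique.

### 2.1 The Gaussian case

**Theorem 1.** *If $X$ is Gaussian with variance $\sigma_x^2$, the optimal width is unique and depends only on $t$ and $\sigma^2=\sigma_x^2+\sigma_w^2$. It is nonincreasing in $t$ and nondecreasing in $\sigma$.*

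The reduction to $\sigma^2$ was noted by Yaeli and Meir. They explained the effect of time as follows: narrow tuning risks producing no spikes, and a longer window reduces this risk. The explanation makes no reference to the prior, so one might expect its conclusion to be general.

### 2.2 The effect of rare stimuli

The conclusion already fails for a standard stimulus with an occasional deviant. Let $\xi\approx0.285$ be the root in $(0,1)$ of $1-x+2x\log x=0$.

**Theorem 2.**

(a) *Let $X=a>0$ with probability $10^{-3}$ and $X=0$ otherwise, and let $\sigma_w=0$. Every optimal width is below $0.27a$ when $t$ is small enough. As $t\to\infty$ the optimal widths converge to $a/\sqrt{8\log(1/\xi)}\approx0.315a$.*

(b) *Let $X=\sqrt{2L}$ with probability $e^{-L}/(2L)$ and $X=0$ otherwise. For every $\delta>0$ there is $T_\delta>0$ with the following property. On any compact set of pairs $(t,\sigma_w)$ with $t^2(1-\sigma_w^2)\ge T_\delta$, and for all sufficiently large $L$, every optimal width satisfies*
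$$\left|\frac{\alpha}{\xi\,(1-\sigma_w^2)\,t}-1\right|\le\delta .$$

In part (b) the width is proportional to time and decreases with noise. The reason is that a rare deviant is recognized only if the precision exceeds a threshold, and further precision is nearly worthless. The optimal population holds its mean precision $t/\alpha$ at about $3.5$ times the threshold. It uses extra time to collect more spikes, each less informative, so that the precision falls below the threshold less often.

### 2.3 A prior-free limit on broadening

Define the *working precision*
$$S(\alpha,t)=\frac{1+\alpha t}{\alpha^2}.$$
When spikes are scarce this is close to the precision $1/\alpha^2$ of a single spike. When they are plentiful it is close to the mean precision $t/\alpha$.

**Theorem 3.** *There are constants $C_\delta,c_\delta>0$, depending only on $\delta>0$, and a universal constant $C_*\ge1$ with the following property. For every gain function, all $t_1<t_2$, and all widths $\alpha_i$ optimal at $t_i$:*

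(a) $\ \alpha_2/t_2\le\max\{(1+\delta)\,\alpha_1/t_1,\ C_\delta/t_1^2\}$;

(b) $\ \alpha_2\le(1+1/\sqrt2+\delta)\,\alpha_1$ *whenever* $\alpha_1t_2\le c_\delta$;

(c) $\ S(\alpha_2,t_2)\ge S(\alpha_1,t_1)/C_*$.

*Neither the constant $1$ in (a) nor the constant $1+1/\sqrt2$ in (b) can be lowered, even for the MSE under priors with at most four atoms.*

Thus, once the expected spike count $\alpha_1t_1$ exceeds $C_\delta$, every later optimal width obeys $\alpha_2\le(1+\delta)\alpha_1t_2/t_1$. The two-point priors of Theorem 2(b) broaden asymptotically as fast as any environment can. The times $t_1,t_2$ may be arbitrarily close, so the theorem also limits upward jumps between competing optima. It applies to any loss whose reduction in Bayes risk is a gain function.

### 2.4 Attainable width curves

Call a positive function $a(t)$ *admissible* if $S(a(t),t)$ is nondecreasing. For differentiable $a$ this means
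$$\frac{d\log a}{d\log t}\le\frac{n}{n+2},\qquad n=a(t)\,t.\tag{2}$$

**Theorem 4.** *There is a universal constant $C$ such that the following hold on every interval $[T_0,T_1]\subset(0,\infty)$.*

(a) *For every gain function, every selection of optimal widths is within a factor $C$ of an admissible function.*

(b) *For every continuous admissible $a$ there is a finitely supported prior such that, with $\sigma_w=0$, every optimal width at every $t\in[T_0,T_1]$ is within a factor $C$ of $a(t)$. For discontinuous admissible $a$, the same can be achieved outside a set of times of arbitrarily small length.*

The constant depends neither on the interval nor on the curve. In a single environment the optimal width may therefore rise and fall by many orders of magnitude, any finite number of times.

### 2.5 The effect of prior uncertainty and environmental noise

Let $\sigma_w=0$ and $c>0$. By (1), $\alpha$ is optimal for $X$ at time $ct$ exactly when $c\alpha$ is optimal for $cX$ at time $t$. Apply Theorem 4(b) to $a(t)=t^{-2}$ on $[1,T]$. For the resulting prior, the optimal width for $cX$ at time $1$ is within a factor $C$ of $1/c$, for all $1\le c\le T$. The width can thus be inversely proportional to the prior standard deviation, up to this factor, over an arbitrarily large range.

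At well-separated noise levels the widths can follow any pattern.

**Proposition 5.** *Fix $t>0$, noise levels $0\le\sigma_1<\dots<\sigma_K$, and widths $a_1,\dots,a_K>0$ with $a_i^2<\sigma_{i+1}^2-\sigma_i^2$ for $i<K$. There is a finitely supported prior for which, for each $i$, every optimal width at $\sigma_w=\sigma_i$ is within a factor $65$ of $a_i$.*

## 3 Discussion

We have asked how far the predictions of Yaeli and Meir (2010) extend beyond the Gaussian prior. All three are correct for that prior, and none follows from optimality alone. What does follow is that the working precision cannot fall by more than a constant factor as the decoding time grows. By Theorem 4 this is, up to constants, the only restriction on the width curve over a compact time interval.

This bears on experimental tests. Broader tuning in a task with a longer decoding window is not, by itself, evidence against optimal coding, and it is predicted in some tasks involving rare deviants. In contrast, at sufficiently high spike counts, a clear increase in the ratio of width to decoding time rules out optimality in this model for every fixed prior at once.

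The results have limitations. They concern a dense univariate population with fixed peak rate, no baseline activity, and one width held constant during a trial. We have not estimated $C_\delta$, $c_\delta$, $C_*$ or $C$. Apart from Theorem 2(a), the examples use very rare stimuli, and the prior depends on the range of times or noise levels to be covered. We leave open whether the time law of Theorem 1 holds for all log-concave priors.

## 4 Methods

### 4.1 Gain functions and Poisson estimates

The function $g$ of a prior is bounded by $\operatorname{Var}X$ and vanishes at $0$. It is nondecreasing because a measurement can be degraded by adding noise, and it is positive for $s>0$ because a linear estimator already reduces the error.

It is also continuous. The joint law of $X$ and the measurement is continuous in $s$ in total variation, which gives continuity of the MMSE of any bounded function of $X$. Replacing the target $X$ by a truncation $X'$ changes the root MMSE by at most $\|X-X'\|_2$, uniformly in $s$.

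Any gain function can be written as $g(s)=\mu((0,s])$ for a finite nonzero measure $\mu$ on $(0,\infty)$. With $n=\alpha t$ and $p_n(k)=P(Y_n=k)$,
$$U(\alpha,t)=\int P(Y_n\ge s\alpha^2)\,\mu(ds),\qquad t\,\partial_tU=\int n\,p_n(\lceil s\alpha^2\rceil-1)\,\mu(ds).\tag{3}$$

Let $I(x)=1-x+x\log x$, with $I(0)=1$, and let $Q_n(x)=(3n(1+x))^3$. The Chernoff bound $e^{-nI(x)}$ applies to $P(Y_n\le nx)$ for $x\le1$ and to $P(Y_n\ge nx)$ for $x\ge1$. Section S1 verifies two further estimates. First, for $n\ge1$, $x\ge0$ and integers $k\ge0$ with $|k-nx|\le1$,
$$Q_n(x)^{-1}e^{-nI(x)}\le p_n(k)\le Q_n(x)\,e^{-nI(x)}.\tag{4}$$
Second, for every width,
$$\frac{t\,\partial_tU}{U}\ge\frac n{e^n-1}\ge1-\frac n2.\tag{5}$$

The next two lemmas, proved in Section S2, turn step functions into priors.

**Lemma 6.** *Optimal widths exist. Suppose that uniformly bounded gain functions $g_i$ converge to a gain function $g$ at its continuity points, that $t_i\to t>0$, and that $\alpha_i$ is optimal for $(g_i,t_i)$. Then the $\alpha_i$ stay in a compact subset of $(0,\infty)$, all their limit points are optimal for $(g,t)$, and the optimal values converge to the optimal value for $(g,t)$.*

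**Lemma 7.** *Let $0<s_1<\dots<s_J$ and $h_j>0$. Let $X=x_j:=\sqrt{2L/s_j}$ with probability $h_je^{-L}/x_j^2$, and $X=0$ otherwise. Its gain function $g_L$ at $\sigma_w=0$ satisfies $e^Lg_L\le\sum_jh_j$. As $L\to\infty$,*
$$e^Lg_L(s)\to\sum_jh_j\mathbf 1\{s\ge s_j\}\qquad\text{for }s\notin\{s_1,\dots,s_J\}.$$

Lemma 7 is a scalar form of the known all-or-nothing phenomenon. See Reeves et al. (2019) for one step, and Luneau et al. (2020) for staircases in sparse generalized linear models. Note that multiplying $g$ by a positive constant does not affect optimal widths, and that noise replaces $g(s)$ by $g(s/(1+\sigma_w^2s))$.

### 4.2 Monotonicity for Gaussian priors

We prove Theorem 1 by establishing a single-crossing property, in the sense of Milgrom and Shannon (1994). Here
$$g(s)=\frac{\sigma_x^4}{\sigma^4}\Big(\sigma^2-\frac1{\sigma^{-2}+s}\Big),$$
so the optimal widths minimize
$$R(\alpha,t,\sigma)=\mathbb E\frac1{\sigma^{-2}+Y_{\alpha t}/\alpha^2}=\int_0^\infty e^{-u/\sigma^2-tf_\alpha(u)}\,du,\qquad f_\alpha(u)=\alpha(1-e^{-u/\alpha^2}).$$

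Let $\alpha<\beta$. The difference $f_\alpha-f_\beta$ vanishes at $0$, its derivative changes sign once from positive to negative, and its limit is $\alpha-\beta<0$. It is therefore positive on an interval $(0,u_*)$ and negative beyond it. With $y_*=f_\alpha(u_*)$,
$$\frac{e^{ty_*+u_*/\sigma^2}}{t}\big[R(\beta,t,\sigma)-R(\alpha,t,\sigma)\big]=\int_0^\infty e^{(u_*-u)/\sigma^2}\int_{f_\beta(u)}^{f_\alpha(u)}e^{t(y_*-y)}\,dy\,du .$$
For $u<u_*$ the inner integral is positive and involves only $y<y_*$. For $u>u_*$ it is negative and involves only $y>y_*$. The right side is thus strictly increasing in $t$ and strictly decreasing in $\sigma$. Hence, if $\alpha$ is optimal at $(t,\sigma)$, no larger width is optimal at a longer time or at a smaller $\sigma$.

For uniqueness, suppose $\alpha<\beta$ are both optimal at $(t,\sigma)$. Take $1<c<\beta/\alpha$ and let $\gamma$ be optimal at $(ct,\sigma)$, so that $\gamma\le\alpha$. By scaling, $c\gamma$ is optimal at $(t,c\sigma)$, so $c\gamma\ge\beta$. This contradicts the choice of $c$. ∎

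### 4.3 The limit on broadening when spikes are plentiful

The idea is that a narrow optimal code has a much larger marginal value of time than a wide optimal code, so the wide code cannot overtake it. The comparison is false for arbitrary codes, and we first extract what optimality supplies.

Put $H(x)=1-x+2x\log x$ and $I_\rho(x)=\rho I(\rho x)$, so that
$$\partial_\rho I_\rho(x)=H(\rho x).\tag{6}$$
The function $H$ is strictly convex, with $H(0)=1$, $H(1)=0$ and $H'(1)>0$. Thus $0<H\le1$ on $[0,\xi)$ and $H<0$ on $(\xi,1)$.

**Lemma 8.** *Fix $b\in(\xi,1)$ and $\eta>0$. Let $\alpha$ be optimal at $t$, and let $\nu$ be the image of $\mu$ under $s\mapsto x=s\alpha/t$. If $n=\alpha t$ exceeds a constant depending only on $b$ and $\eta$, then*
$$\int_{x>b}Q_n(x)e^{-nI(x)}\,d\nu\le e^{\eta n}\int_{x\le b}e^{-nI(x)}\,d\nu .$$

*Proof.* Choose $\rho<1$ with $\rho b>\xi$ and $1-\rho\le\eta/2$. Comparison with the width $\rho\alpha$ gives $\int\Delta\,d\nu\le0$, where
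$$\Delta(x)=P(Y_{\rho n}\ge\rho^2nx)-P(Y_n\ge nx).$$
For $x\le b$, the Chernoff bound and (6) give $\Delta(x)\ge-e^{-nI_\rho(x)}\ge-e^{\eta n/2}e^{-nI(x)}$. It therefore suffices to show that, for large $n$,
$$\Delta(x)\ge e^{-\eta n/2}Q_n(x)e^{-nI(x)}\qquad\text{for all }x>b.\tag{7}$$

For $b<x\le1$, (4) gives
$$\Delta(x)=P(Y_n<nx)-P(Y_{\rho n}<\rho^2nx)\ge(6n)^{-3}e^{-nI(x)}-e^{-nI_\rho(x)}.$$
By (6), $I_\rho-I$ has a positive minimum on $[b,1]$, and (7) follows.

For $1<x\le\rho^{-1/2}$ we have $\Delta(x)\ge P(Y_{\rho n}\ge\rho^{3/2}n)-P(Y_n\ge n)$. For $\rho^{-1/2}<x\le\rho^{-1}$ we have $\Delta(x)\ge P(Y_{\rho n}\ge\rho n)-P(Y_n\ge\rho^{-1/2}n)$. Both bounds tend to $1/2$, while the right side of (7) tends to $0$ uniformly on these ranges.

For $x>\rho^{-1}$, (4) gives $\Delta(x)\ge Q_n(x)^{-1}e^{-nI_\rho(x)}-e^{-nI(x)}$. In this range $I(x)-I_\rho(x)\ge(1-\rho)I(x)\ge c'x$ for some $c'=c'(\rho)>0$. For large $n$ we have $e^{c'nx}\ge2Q_n(x)^2$ for all $x>1$, and (7) follows again. ∎

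*Proof of Theorem 3(a).* Write
$$n_1=\alpha_1t_1,\qquad n=\alpha_2t_2,\qquad N=n\,(t_1/t_2)^2,\qquad q=n_1/N.$$
We must show that $q<q_0:=1/(1+\delta)$ is impossible when $N$ is large. All thresholds on $N$ below depend only on $\delta$.

By (6), $I-I_{q_0}>0$ on $[0,\xi]$. Choose $b\in(\xi,1)$ so close to $\xi$ that this remains true on $[0,b]$ and $q_0b\le\xi$. Using (6) again, there is $c=c(\delta)>0$ with
$$0\le I_q(x)\le I_{q_0}(x)\le I(x)-c\qquad(0\le x\le b).\tag{8}$$
Fix $b'\in(\xi,b)$ and $\eta=\min\{c/4,\ I(b')-I(b)\}$. Let $\nu$ be the image of $\mu$ under $x=s\alpha_2/t_2$, and set
$$M=\int_{x\le b}e^{-NI(x)}\,d\nu,\qquad\ell=\min\{\log(t_2/t_1),\ 1/N\}.$$
Since $n\ge N$, Lemma 8 applies to $(\alpha_2,t_2)$ with parameters $b',\eta$. In particular $M>0$.

Optimality at the two times gives, for every width $\beta$,
$$G:=U(\alpha_1,t_2)-U(\alpha_1,t_1)\le U(\alpha_2,t_2)-U(\beta,t_1).\tag{9}$$
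We will use the width $\beta_0=\alpha_2t_1/t_2$, for which $U(\beta_0,t_1)=\int P(Y_N\ge Nx)\,d\nu$.

*Lower bound on $G$.* Let $t\in[t_1,t_1e^\ell]$ and $m=\alpha_1t$. Suppose first that $n_1\ge1$. Then $n_1\le m\le n_1+2$, so $mp_m(k)\ge e^{-2}p_{n_1}(k)$ for all $k$. Since $s\alpha_1^2=n_1qx$, equations (3), (4) and (8) give
$$t\,\partial_tU(\alpha_1,t)\ge e^{-2}(6N)^{-3}\int_{x\le b}e^{-NI_q(x)}\,d\nu\ge e^{-2}(6N)^{-3}e^{cN}M.$$
If instead $n_1<1$, then $m\le2$, and (5) gives $t\,\partial_tU\ge0.3\,U$. Moreover, for large $N$,
$$U(\alpha_1,t)\ge U(\alpha_1,t_1)\ge U(\beta_0,t_1)\ge\tfrac12\nu((0,b])\ge\tfrac12e^{cN}M,$$
where the last step uses $I\ge c$ on $[0,b]$. In both cases, integrating over $\log t$ and using that $U$ is nondecreasing in $t$,
$$G\ge\ell\,e^{-2}(6N)^{-3}e^{cN}M.\tag{10}$$

*Upper bound on $G$.* If $\ell=1/N$, take $\beta=\beta_0$ in (9). The Chernoff bounds and Lemma 8 give
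$$\begin{aligned}
G&\le\int_{x\le1}e^{-NI}\,d\nu+\int_{x>1}e^{-nI}\,d\nu\ \le\ M+e^{(n-N)I(b)}\int_{x>b}e^{-nI}\,d\nu\\
&\le M+e^{(n-N)I(b)+\eta n}\int_{x\le b'}e^{-nI}\,d\nu\\
&\le M+e^{(n-N)(I(b)-I(b'))+\eta n}M\ \le\ 2N\ell\,e^{\eta N}M .
\end{aligned}$$
Otherwise $\ell=\log(t_2/t_1)<1/N$, and we take $\beta=\alpha_2$. Now $n\le N+3$, so for $t\in[t_1,t_2]$ and $m=\alpha_2t$ we have $mp_m(k)\le e^3np_n(k)$. By (3), (4) and Lemma 8,
$$G\le\ell\,e^3n\int Q_ne^{-nI}\,d\nu\le\ell\,e^3n\big((6n)^3+e^{\eta n}\big)M .$$
In both cases $G\le\ell\,e^{cN/2}M$ for large $N$. This contradicts (10). ∎

The constant $1$ is sharp by Theorem 2(b), applied at two large times.

### 4.4 The limit on broadening when spikes are scarce

Here we show that a code at its optimal width has diminishing returns to time. Define
$$d(n)=1-e^{-n}-\min\Big\{\frac45,\ \frac n{\sqrt2+n/2}\Big\}.$$
Clearly $d(n)\le n$, and $d(n)\sim(1-1/\sqrt2)\,n$ as $n\to0$. Also $d(n)>0$ for all $n>0$. For $n\ge1.7$ this holds because $e^{-n}<1/5$. For $n\le1.7$, the bound $e^n\ge1+n+n^2/2$ gives
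$$\frac n{1-e^{-n}}\le1+\frac n2+\frac{n^2}{4+2n}<\sqrt2+\frac n2 .$$

**Lemma 9.** *The function $V(t)=\log\big(\max_\alpha U(\alpha,t)/t\big)$ is nonincreasing. If $\alpha$ is optimal at $t$, $n=\alpha t$, $0<u<1$ and $un\le1/2$, then*
$$V((1-u)t)\ge V(t)+u\,d(n)-u^2n^2.\tag{11}$$

*Proof.* Write $U=U(\alpha,t)$ and $g_k=g(k/\alpha^2)$. At width $\alpha/\sqrt k$ a single spike has precision $k/\alpha^2$, so optimality implies $g_k(1-e^{-n/\sqrt k})\le U$. With $\psi(y)=y^2/(e^y-1)$, it follows that
$$\frac1U\sum_{k\ge2}(k-1)p_n(k)g_k\le n-1+e^{-n}+\sum_{k\ge2}\frac{k(k-1)p_n(k)}{n^2}\,\psi\Big(\frac n{\sqrt k}\Big).$$
The weights in the last sum add up to one, and
$$\psi(y)\le\Big(\frac1y+\frac12+\frac y6\Big)^{-1}\le\min\Big\{\frac45,\ \frac y{1+y/2}\Big\}.$$
Since $n/\sqrt k\le n/\sqrt2$, we obtain $\sum_{k\ge2}(k-1)p_n(k)g_k\le(n-d(n))U$. Bernoulli's inequality now gives
$$\frac{U(\alpha,(1-u)t)}{1-u}=e^{un}\sum_{k\ge1}(1-u)^{k-1}p_n(k)g_k\ge e^{un}\big[1-u(n-d(n))\big]U.$$
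Taking logarithms and using $\log(1-y)\ge-y-y^2$ on $[0,1/2]$ proves (11).

By Lemma 6, $V$ is continuous. By (11) with small $u$, its maximum over a compact interval can occur only at the left endpoint. Hence $V$ is nonincreasing. ∎

*Proof of Theorem 3(b).* Put $u_0=1-t_1/t_2$ and $n=\alpha_2t_2$. Integrating (5) at the width $\alpha_1$ gives
$$V(t_2)\ge V(t_1)-u_0\,\alpha_1t_2/2.$$
Let $\theta=\min\{1,d(n)/(2n^2)\}$ and $D(n)=\theta d(n)-\theta^2n^2$. Lemma 9 with $u=\theta u_0$ gives
$$V(t_1)\ge V((1-u)t_2)\ge V(t_2)+u_0D(n).$$
Therefore
$$D(\alpha_2t_2)\le\alpha_1t_2/2.\tag{12}$$
The function $D$ is continuous and positive on $(0,\infty)$, and $D(n)\sim(1-1/\sqrt2)\,n$ as $n\to0$.

Since $D$ also vanishes at infinity, we must exclude large $n$. Let $\bar n=4\max\{2,C_1\}$, where $C_1$ is the constant of part (a) for $\delta=1$. Suppose that $\alpha_1t_2\le1$ and $\alpha_1t_2<2\min_{[1,\bar n]}D$. Pass from $t_1$ to $t_2$ in finitely many steps, each at most doubling the time, and choose an optimal width at each intermediate time.

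If the mean count is at most $1$ at one step, part (a) bounds it by $\bar n$ at the next. Inequality (12), applied between $t_1$ and that time, then forces it below $1$. By induction $\alpha_2t_2<1$.

It now follows from (12) that $\alpha_2t_2\to0$ as $\alpha_1t_2\to0$, uniformly over gain functions. Using (12) once more,
$$\frac{\alpha_2}{\alpha_1}\le\frac{1+o(1)}{2-\sqrt2}=1+\frac1{\sqrt2}+o(1).$$
The sharpness of this constant is shown in Section S3. ∎

*Proof of Theorem 3(c).* By part (b), choose $c_0\le1$ such that $\alpha_1t_2\le c_0$ implies $\alpha_2\le2\alpha_1$. Write $S_i=S(\alpha_i,t_i)$, and note that $S_2\ge t_2/\alpha_2$. There are three cases.

- If $\alpha_1t_2\le c_0$, then $S_2\ge S_1/4$.
- If $\alpha_1t_1\ge c_0$, then $S_1\le(1+1/c_0)\,t_1/\alpha_1$, while part (a) gives $\alpha_2/t_2\le\max\{2,C_1/c_0\}\,\alpha_1/t_1$.
- Otherwise $t'=c_0/\alpha_1$ lies in $(t_1,t_2)$, and every optimal width at $t'$ is at most $2\alpha_1$. Part (a), applied from $t'$, gives $\alpha_2/t_2\le\max\{4/c_0,C_1/c_0^2\}\,\alpha_1^2$, while $S_1\le2/\alpha_1^2$.

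In each case $S_1/S_2$ is bounded by a universal constant. ∎

### 4.5 Construction of priors with prescribed optimal widths

We first show that an optimal code works at a precision near which the gain is changing.

**Lemma 10.** *If $\alpha$ is optimal at $t$ and $S=S(\alpha,t)$, then $\mu([S/64,\,64S])>0$.*

*Proof.* Suppose not. Write $n=\alpha t$, $y=s\alpha^2$, and
$$A=\mu((0,S/64)),\qquad B=\int_{s>64S}P(Y_n\ge y)\,\mu(ds).$$
Then $0<U(\alpha,t)\le nA+B$.

For $y<(1+n)/64$ we have $P(Y_{2n}<4y)\le e^{-3n/2}$. Indeed, this probability equals $e^{-2n}$ if $n<1$, and otherwise it is at most $e^{-2nI(1/16)}$, with $I(1/16)>3/4$. Also $P(Y_n<y)\ge e^{-n}$. Comparison with the width $2\alpha$ therefore gives
$$B\ge A(e^{-n}-e^{-3n/2})\ge\tfrac12nAe^{-3n/2}.$$
Hence $U(\alpha,t)\le3e^{3n/2}B$, and $B>0$.

For $y>64(1+n)$ let $j=\lceil y/4\rceil$, so that $j>16(1+n)$ and $y\ge2j$. We have
$$P(Y_n\ge2j)\le P(Y_n\ge j)^2,\qquad P(Y_{n/2}\ge j)\ge2^{-j}P(Y_n\ge j),\qquad P(Y_n\ge j)\le4^{-j}e^{3n}.$$
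The first follows by splitting the first $2j$ interarrival times of a Poisson process into two blocks. The second follows by thinning, and the third from Markov's inequality for $4^{Y_n}$. Together they give $P(Y_{n/2}\ge y/4)\ge2^je^{-3n}P(Y_n\ge y)$. Consequently
$$U(\alpha/2,t)\ge2^{16(1+n)}e^{-3n}B>3e^{3n/2}B\ge U(\alpha,t),$$
which contradicts optimality. ∎

For fixed $t$, the map $\alpha\mapsto S(\alpha,t)$ is a decreasing bijection of $(0,\infty)$, and $S(c\alpha,t)\le S(\alpha,t)/c$ for $c\ge1$. So if two working precisions at the same time are within a given factor, the widths are too.

*Proof of Theorem 4.* For part (a), replace the working precision of the selection by its running supremum and apply Theorem 3(c).

For part (b), let $F(t)=S(a(t),t)$, extended by constants to $\mathcal T=[T_0/2,2T_1]$. Put $\Lambda=2\cdot64^2C_*$ and $s_j=\Lambda^j$. Let $j$ range over a finite set of consecutive integers such that the intervals $[s_j,s_{j+1})$ cover the range of $F$. For a probability vector $h$, consider the gain function
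$$g_h(s)=\sum_jh_j\mathbf 1\{s\ge s_j\}.$$

*Levels.* By Lemma 10, an optimal width for $g_h$ has working precision in $[s_j/64,64s_j]$ for some $j$ with $h_j>0$. These intervals are disjoint, and we call $j$ the *level* of the width. By Theorem 3(c) and the choice of $\Lambda$, every level at a later time is at least every level at an earlier time. Apart from finitely many times, all optimal widths at time $t$ therefore share one level $j_h(t)$, which is nondecreasing in $t$.

*Choice of weights.* Let $\Psi_j(h)$ be the fraction of $\mathcal T$ on which $j_h=j$. Then $\Psi$ maps the probability simplex to itself, and $\Psi_j(h)=0$ whenever $h_j=0$. If $h^{(i)}\to h$, Lemma 6 shows that $j_{h^{(i)}}(t)=j_h(t)$ for large $i$, at every $t$ where $j_h$ is defined. So $\Psi$ is continuous, by dominated convergence.

We use the lemma of Knaster, Kuratowski and Mazurkiewicz (1929). It states that closed subsets $A_j$ of a simplex, indexed by its vertices, have a common point if each face is covered by the sets indexed by the vertices of that face.

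Let $r_j$ be the fraction of $\mathcal T$ on which $s_j\le F<s_{j+1}$, and let $A_j=\{h:\Psi_j(h)\ge r_j\}$. On the face with vertex set $J$ we have $\sum_{j\in J}\Psi_j(h)=1\ge\sum_{j\in J}r_j$, so the covering condition holds. A common point $h$ satisfies $\Psi(h)=r$.

Two nondecreasing step functions that spend the same time at each value agree at all but finitely many points. For this $h$, and all but finitely many $t$, every optimal width thus satisfies
$$\frac1{64\Lambda}\le\frac{S(\alpha,t)}{F(t)}\le64.\tag{13}$$

*Passage to a prior.* Suppose $F$ is continuous. Choose a finite grid $\tau_0<\dots<\tau_K$ of nonexceptional times in $\mathcal T$, with $\tau_0<T_0$, $\tau_K>T_1$ and $F(\tau_{i+1})\le2F(\tau_i)$. By Lemmas 6 and 7, some finitely supported prior satisfies (13), weakened by a factor $2$, at all grid times. For $\tau_i\le t\le\tau_{i+1}$, Theorem 3(c) applied to this prior gives
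$$\frac1{256\Lambda C_*}\le\frac{S(\alpha,t)}{F(t)}\le256\,C_*$$
for every optimal width. This proves the claim with $C=256\Lambda C_*$.

If $F$ is discontinuous, at most $\log_2(F(T_1)/F(T_0))$ cells of any grid violate $F(\tau_{i+1})\le2F(\tau_i)$. We discard these cells, whose total length is arbitrarily small when the grid is fine. ∎

*Proof of Proposition 5.* Put $v_i=\sigma_i^2+1/S(a_i,t)$. Then $v_i>\sigma_i^2$, and $v_i<\sigma_{i+1}^2$ for $i<K$. For $\zeta>0$, consider the noiseless gain $\sum_j\zeta^j\mathbf 1\{s\ge1/v_j\}$. At noise level $\sigma_i$ it becomes
$$\sum_{j\ge i}\zeta^j\,\mathbf 1\{s\ge1/(v_j-\sigma_i^2)\}.$$
Divided by $\zeta^i$, this converges to $\mathbf 1\{s\ge S(a_i,t)\}$ as $\zeta\to0$. By Lemma 10, the optimal widths for the limit are within a factor $64$ of $a_i$. Take $\zeta$ small, then take $L$ large in Lemma 7, applying Lemma 6 at each step. ∎

# Supplementary Material

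## S1. Poisson estimates

We have $p_n(k)=e^{-nI(k/n)}\,k^ke^{-k}/k!$, and Stirling's bounds place the last factor in $[1/(e\sqrt{k+1}),\,1]$. For $n\ge1$ and $|k-nx|\le1$,
$$|nI(k/n)-nI(x)|=\Big|\int_{nx}^k\log(y/n)\,dy\Big|\le1+\log n+\log(1+nx).$$
So $p_n(k)$ and $e^{-nI(x)}$ differ by a factor of at most $e^2n(1+nx)\sqrt{2+nx}\le Q_n(x)$. This is (4).

For $k\ge1$ we have $np_n(k-1)=kp_n(k)\ge p_n(k)$, and
$$P(Y_n\ge k)=p_n(k)\sum_{j\ge0}\frac{n^jk!}{(k+j)!}\le p_n(k)\,\frac{e^n-1}n .$$
Together with (3), this gives (5).

## S2. Stability of optimal widths and approximation by priors

*Proof of Lemma 6.* Let $U_i$ correspond to $g_i$. By monotonicity and right-continuity, $s_i\to s\ge0$ implies $\limsup g_i(s_i)\le g(s)$. For any sequence of widths $\beta_i$ we therefore have the following.

- If $\beta_i\to\beta\in(0,\infty)$, then $\limsup U_i(\beta_i,t_i)\le U(\beta,t)$.
- If $\beta_i\to0$, then $U_i(\beta_i,t_i)\le\beta_it_i\sup g_i\to0$.
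- If $\beta_i\to\infty$, Markov's inequality gives $U_i(\beta_i,t_i)\le g_i(s)+t_i\sup g_i/(s\beta_i)$ for every $s>0$. Since $g(0+)=0$, the limit is again $0$.

Taking $g_i=g$, $t_i=t$ and a maximizing sequence proves existence, because $U>0$.

Next, for $\beta'<\beta$ we have $\liminf g_i(k/\beta'^2)\ge g(k/\beta^2)$ for every $k$. Fatou's lemma gives
$$\liminf U_i(\alpha_i,t_i)\ge\sum_kp_{\beta't}(k)\,g(k/\beta^2).$$
Letting $\beta'\uparrow\beta$ and maximizing over $\beta$, we get $\liminf U_i(\alpha_i,t_i)\ge\max U(\cdot,t)>0$. The three statements above, applied to subsequences of $\alpha_i$, complete the proof. ∎

*Proof of Lemma 7.* The bound follows from $\mathbb EX^2=e^{-L}\sum_jh_j$. Let $s>0$ and $\hat X=\mathbb E[X\mid\sqrt sX+Z]$. Then $g_L(s)=\mathbb E[X\hat X]-(\mathbb EX)^2$, so
$$e^Lg_L(s)=\sum_jh_j\,\mathbb E[\hat X/x_j\mid X=x_j]+o(1).$$
Condition on $X=x_j$ and fix $Z$. The posterior odds of another nonzero atom $x_i$ against $x_j$ equal a constant times
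$$\exp\big(-s(x_i-x_j)^2/2+\sqrt s\,(x_i-x_j)Z\big),$$
which tends to $0$. The odds of $0$ against $x_j$ are $\exp\big(L(1-s/s_j)+O(\sqrt L)\big)$. Hence $\hat X/x_j\to\mathbf 1\{s>s_j\}$ for $s\ne s_j$. Since $0\le\hat X/x_j\le\sqrt{s_j/s_1}$, bounded convergence applies. ∎

## S3. The extremal examples

If $g(s)\le As$ for all $s$, then
$$\big|U(\alpha,t)/t-\alpha\,g(\alpha^{-2})\big|\le At\qquad\text{for all }\alpha.\tag{14}$$
Indeed, with $n=\alpha t$, the one-spike term of $U$ falls short of $ng(\alpha^{-2})$ by at most $An^2/\alpha^2$. The remaining terms add up to at most $A\alpha^{-2}\,\mathbb E[Y_n;Y_n\ge2]\le An^2/\alpha^2$.

*Proof of Theorem 2(a).* By scaling, take $a=1$. Let $\varepsilon=10^{-3}$ and $\gamma(z)=g(z^2)/\operatorname{Var}X$. Let $\pi$ be the posterior probability of $X=1$ at precision $z^2$. Given $X=1$, its log-odds are $z^2/2-\log999+zZ$, and
$$\gamma(z)=\frac{\mathbb E[\pi\mid X=1]-\varepsilon}{1-\varepsilon}\le\mathbb E[\pi\mid X=1].$$
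Let $\phi_0,\phi_1$ be the two conditional densities of the measurement. We bound $\gamma(z)/z$ on three ranges.

- For $z\le1$,
$$\gamma(z)=\varepsilon(1-\varepsilon)\int\frac{(\phi_1-\phi_0)^2}{(1-\varepsilon)\phi_0+\varepsilon\phi_1}\le\varepsilon(e^{z^2}-1)\le0.002z^2.$$
Since $g$ is bounded, this also shows that (14) applies.
- For $1\le z\le3.15$, the inequality $e^y/(1+e^y)\le0.53e^{y/3}$ gives $\gamma(z)/z\le0.0531e^{2z^2/9}/z$. This bound is convex in $z$ and is below $0.154$ at both endpoints.
- For $3.15\le z\le3.71$, the log-odds have negative mean, so $\gamma(z)/z\le0.5/3.15<0.159$.

Let $\bar\Phi$ be the standard Gaussian tail. At $z=5$, comparison with the maximum a posteriori estimator gives
$$1-\gamma(5)\le\frac{\bar\Phi(1.118)}{1-\varepsilon}+\frac{\bar\Phi(3.88)}{\varepsilon}<0.133+0.053,$$
so $\gamma(5)/5>0.162$. By (14), every optimal width at small $t$ is below $1/3.71<0.27$.

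For long times, the error at precision $s$ is $\mathbb E[\pi(1-\pi)]$, and
$$\varepsilon\,\bar\Phi(\sqrt s/2)=\frac\varepsilon2\int\min(\phi_0,\phi_1)\le\mathbb E[\pi(1-\pi)]\le\int\sqrt{\phi_0\phi_1}=e^{-s/8}.$$
For each $\eta>0$ the left side is at least $k_\eta e^{-(1+\eta)s/8}$ for all $s\ge0$, with $k_\eta>0$. Average over the spike count, and use the concavity of the function $f_\alpha$ of Section 4.2. This gives
$$k_\eta\,e^{-(1+\eta)tf_\alpha(1/8)}\le\mathrm{MMSE}(\alpha,t)\le e^{-tf_\alpha(1/8)}.$$
Along optimal widths, $f_\alpha(1/8)$ therefore tends to its maximum over $\alpha$. This function vanishes as $\alpha\to0$ and as $\alpha\to\infty$, and its derivative in $\alpha$ is $H(e^{-1/(8\alpha^2)})$. Its unique maximizer is thus $1/\sqrt{8\log(1/\xi)}$. ∎

*Proof of Theorem 2(b).* By Lemma 7, the normalized gain at noise level $\sigma_w$ converges to $\mathbf 1\{s\ge s_0\}$, where $s_0=1/(1-\sigma_w^2)$. For this limiting gain put $x=s_0\alpha/t$ and $\tau=t^2/s_0$. Then $n=\tau x$ and $1-U=P(Y_n<nx)$.

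At $x=\xi$ this probability is at most $e^{-\tau\xi I(\xi)}$. For $n\ge1$ and $x\le1$ it is at least $(6\tau)^{-3}e^{-\tau xI(x)}$, by (4). It is at least $1/3$ if $n<1$, and also if $x>1$ and $\tau$ is large.

The function $xI(x)$ has derivative $H(x)$, so $\xi$ is its unique maximizer on $[0,1]$. Hence the optimal values of $x$ converge to $\xi$ as $\tau\to\infty$. Choose $T_\delta$ so that they satisfy $|x/\xi-1|\le\delta/2$ for $\tau\ge T_\delta$.

If the assertion failed along a sequence $L\to\infty$, we could pass to a subsequence on which $(t,\sigma_w)$ converges. By monotonicity the normalized gains would converge to the corresponding step at its continuity points, and Lemma 6 would give a contradiction. ∎

*Sharpness in Theorem 3(b).* Fix $v\in(\sqrt2,\,1+1/\sqrt2)$. Then $1<2-1/v<\sqrt2$, and we choose $w\in(2-1/v,\sqrt2)$. Let $g$ take the values $0,1,w,v$ on $[0,1)$, $[1,2)$, $[2,v^2)$, $[v^2,\infty)$, respectively.

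The function $\alpha g(\alpha^{-2})$ has maximum $1$, and it is close to $1$ only at or just below $\alpha=1$ and $\alpha=1/v$. By (14), the optimal widths at small $t$ lie in one of these two regions. Now
$$U(1,t)=t-\Big(1-\frac w2\Big)t^2+O(t^3),\qquad\max_{\alpha\le1/v}U(\alpha,t)=t-\frac{t^2}{2v}+O(t^3),$$
and $1-w/2<1/(2v)$. We can therefore fix an arbitrarily small $t_2$ at which all optimal widths are as close to $1$ as we wish.

Next raise the top value of $g$ slightly. By Lemma 6, the optimal widths at $t_2$ remain close to $1$. The function $\alpha g(\alpha^{-2})$ now approaches its maximum only near $1/v$. By (14), all optimal widths at a sufficiently small $t_1<t_2$ are close to $1/v$.

Lemmas 6 and 7 transfer both properties to a prior with four atoms. Thus $\alpha_2/\alpha_1$ can be arbitrarily close to $v$ while $\alpha_1t_2$ is arbitrarily small. Letting $v\uparrow1+1/\sqrt2$ completes the proof. ∎
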